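# Subset Scanning With Submodular Penalties: A Quasi-Polynomial Barrier

Claude

*Autonomous unpublished manuscript*

The penalized fast subset scan (PFSS) maximizes a likelihood ratio statistic with element-specific penalties by evaluating $O(N)$ subsets of $N$ data elements. We determine the worst-case cost of exact optimization when the penalty may be any submodular function, such as the weighted boundary of the subset in a graph. We consider the expectation-based Gaussian, Poisson, and exponential statistics. When the elements have equal weights (for Poisson data, equal expected counts), we compute a list of subsets containing an optimal one in time $N^{O(\log N)}$, times a polynomial in the bit length. The order of this exponent is optimal. Every algorithm that accesses the penalty through its values needs $N^{\Omega(\log N)}$ of them, and the exponential time hypothesis rules out time $N^{o(\log N)}$ even for explicit cut penalties. If the total weight is at most $N^t$ times the smallest weight, with $2\le t\le N^{1/3}$, the matching bounds for the Gaussian and Poisson statistics become $N^{\Theta(t\log N/\log t)}$. With unrestricted weights, both problems are NP-hard.

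**Key Words:** Computational complexity; Graph cut; Likelihood ratio statistic; Scan statistic.

## 1. INTRODUCTION

Disease outbreaks and other localized events tend to affect neighboring locations together. A detection method can use this information by penalizing subsets that separate neighbors, provided that the penalized score can still be optimized.

Neill (2012) showed that many unpenalized scan statistics can be maximized by evaluating $N$ subsets. Speakman et al. (2016) allowed a penalty for each individual element. Their PFSS method rests on two facts: the problem is easy for a fixed relative risk $q$, and at most $2N$ intervals of $q$ need to be distinguished. They left penalties that depend on the subset to future work.

The first fact extends to every submodular penalty. For a boundary penalty, the problem at fixed $q$ is a single minimum cut (Greig, Porteous, and Seheult 1989). Since only one scalar remains unknown, one might expect a polynomial-time extension of PFSS. We show that the true cost is larger, and we identify it.

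This work makes three contributions, for the Gaussian, Poisson, and exponential statistics. First, we show that nearly optimal subsets can be grouped into blocks with nearly equal observed risks. This gives an exact algorithm that is quasi-polynomial when the element weights are within a polynomial factor of one another (Theorem 1). Second, we construct equal-weight Gaussian instances with a cut penalty that have $N^{\Omega(\log N)}$ optimal subsets, each with a different relative risk. Third, we turn this construction into lower bounds for arbitrary algorithms (Theorem 2 and Corollary 1). The bounds are unconditional when the penalty is accessed through its values, and rest on standard complexity hypotheses when a graph is given explicitly.

### 1.1 Expectation-Based Scan Statistics and Penalties

Let $V=\{1,\dots,N\}$, with $N\ge2$. Element $i$ has observed count $x_i$, expected count $\mu_i>0$, and *ratio* $r_i=x_i/\mu_i$. Its log-likelihood ratio at risk $q$ is

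$$\lambda_i(q)=w_i\int_1^q (r_i-a)\,a^{-\nu}\,da,$$

with the *weight* $w_i$ and exponent $\nu$ given in Table 1.

*Table 1. The three statistics*

| Distribution | $w_i$ | $\nu$ |
|---|---|---|
| Gaussian | $\mu_i^2/\sigma_i^2$ | 0 |
| Poisson | $\mu_i$ | 1 |
| Exponential | 1 | 2 |

Write $F(S\mid q)=\sum_{i\in S}\lambda_i(q)$ and $F(S)=\sup_{q>1}F(S\mid q)$. A subset is *optimal* if it maximizes

$$F_{\rm pen}(S)=F(S)-P(S).$$

We assume that $P$ is submodular: $P(S\cup S')+P(S\cap S')\le P(S)+P(S')$. The main example is a *cut penalty*,

$$P(S)=\text{constant}-\sum_{i\in S}\Delta_i+\sum_{i\in S,\ j\notin S}J_{ij},\qquad J_{ij}=J_{ji}\ge0 .$$

This is the negative logarithm of an attractive Ising prior. PFSS treats the case $J=0$.

All data and penalty values are rationals of at most $B$ bits. We use the fact that a submodular function can be minimized in polynomial time given access to its values (Grötschel, Lovász, and Schrijver 1988).

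Let $w(S)=\sum_{i\in S}w_i$, and for nonempty $S$ let $r(S)=\sum_{i\in S}w_ir_i/w(S)$. The *spread* of the weights is $R=w(V)/\min_i w_i$, so $R\ge N$, with equality for equal weights. Throughout, $t\ge2$ is an integer with $R\le N^t$, and

$$\Psi=\frac{t\,(\log_2N)^2}{\log_2t}.$$

For $r,q\ge1$, define $D(r,q)=\int_q^r(r-a)a^{-\nu}da$, which increases as $r$ moves away from $q$. Then $F(S)=w(S)D(r(S),1)$ if $r(S)>1$, and $F(S)=0$ otherwise. For nonempty $S$ and $q>1$, the integral formulas give

$$F(S)-F(S\mid q)\ge w(S)\,D(\max\{r(S),1\},q),\tag{1}$$

with equality if $r(S)\ge1$. Bounding $a^{-\nu}$ gives

$$\frac{(r-q)^2}{5q^\nu}\le D(r,q)\le\frac{2(r-q)^2}{q^\nu}\qquad\text{when }|r-q|\le q/2.\tag{2}$$

## 2. THE CONTRACTION PROPERTY

Informally, an approximate guess of the optimal risk reveals groups of elements that must be included or excluded together. Each group has a ratio close to the guess.

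**Definition 1.** A *state* consists of a possibly empty set $I$ and nonempty *blocks* $T_1,\dots,T_m$, all disjoint. Its *parts* are the blocks, together with $I$ if $I\ne\emptyset$. A subset is *compatible* with the state if it is the union of $I$ and some blocks.

A *cell* is a rational pair $(q,h)$ with $q>1$ and $h>0$. It *covers* $[q-h,q+h]$. To *contract* a state at this cell, set $\epsilon=2w(V)h^2/q^\nu$ and compute rationals $\tilde\lambda_i$ with $\sum_i|\tilde\lambda_i-\lambda_i(q)|\le\epsilon$. On the compatible subsets, define

$$g(S)=\sum_{i\in S}\tilde\lambda_i-P(S),\qquad \delta(S)=\max g-g(S),\qquad \mathcal A=\{S:\delta(S)\le3\epsilon\}.$$

The new state has $I'=\bigcap\mathcal A$. Its blocks partition $(\bigcup\mathcal A)\setminus I'$, with two elements sharing a block exactly when no member of $\mathcal A$ separates them. Every new block is a union of old blocks, and $I'$ is compatible with the old state.

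A contraction takes $O(N^2)$ minimizations of the submodular function $\delta$, each with at most two blocks forced in or out.

Let $\kappa=16N^{2t}$. We *accept* the contraction if every new part has ratio within $\kappa h$ of $q$.

**Lemma 1.** Suppose that $\kappa h\le(q-1)/2$, and that a nonempty optimal subset $S^*$ is compatible with the state and has $|r(S^*)-q|\le h$. Then the contraction is accepted, and $S^*$ is compatible with the new state.

*Proof of Lemma 1.* Let $F^*=F_{\rm pen}(S^*)$. Equations (1) and (2) give $g(S^*)\ge F^*-2\epsilon$, while $g(S)\le F^*+\epsilon$ for every compatible $S$. Hence $S^*\in\mathcal A$, which proves compatibility.

Consider a nonempty compatible set $U$ with $\delta(U)\le3(N+1)\epsilon$. We have

$$F(U\mid q)-P(U)\ge F^*-3\epsilon-\delta(U)\ge F^*-6N\epsilon,$$

whereas $F(U)-P(U)\le F^*$. By (1) and $N\le R$,

$$D(\max\{r(U),1\},q)\le 12R^2h^2/q^\nu .$$

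Since $8Rh\le(q-1)/2$, equation (2) shows that $D(q\pm8Rh,q)$ exceeds this bound. Monotonicity of $D$ therefore gives $r(U)>1$ and

$$|r(U)-q|\le8Rh.\tag{3}$$

The function $\delta$ is nonnegative and submodular, so both $\delta(S\cup S')$ and $\delta(S\cap S')$ are at most $\delta(S)+\delta(S')$. As $I'$ is an intersection of at most $N$ members of $\mathcal A$, it satisfies (3) if it is nonempty.

Now let $T$ be a new block. Choose one member of $\mathcal A$ containing $T$, one disjoint from $T$, and for each $j\notin T$ one separating $j$ from $T$. At most $N+1$ sets are chosen. Let $U$ be the intersection of those containing $T$, and let $U'$ be the intersection of $U$ with the union of the others. Then $T=U\setminus U'$, and each of $U,U'$ is empty or satisfies (3). Consequently,

$$w(T)\,|r(T)-q|=\Big|\sum_{i\in U}w_i(r_i-q)-\sum_{i\in U'}w_i(r_i-q)\Big|\le16Rh\,w(V).$$

Thus $|r(T)-q|\le16R^2h\le\kappa h$. ∎

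## 3. SUBSET SCANNING WITH SUBMODULAR PENALTIES

We apply contraction recursively. If no union of a few blocks has ratio near $q$, an accepted contraction at $q$ must eliminate most of the blocks. We choose the cells so that only a few of them make little progress.

### 3.1 Choice of Cells

Consider a state with $m\ge1$ blocks. Let $\mathcal H$ be the smallest interval containing the ratios of its parts, and suppose that its length $d$ is positive.

Set $L=\lceil\log_2t\rceil$ and $h_\ell=d/(4\kappa)^{\ell+1}$. Let $Z_0$ consist of one median of the block ratios. For $1\le\ell\le L$, let $Z_\ell$ be the set of ratios of nonempty unions of at most $2^\ell$ blocks. The cells of the state are as follows.

- **Type 0:** the single cell $(q,h_0)$ with $q\in Z_0$.
- **Type $\ell$, for $1\le\ell\le L$:** the cells $(q,h_\ell)$ with $q\in Z_\ell$ and $\operatorname{dist}(q,Z_{\ell-1})>\kappa h_\ell$.
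- **Type $L+1$:** the cells $(q,h)$ with $h=2^ih_{L+1}\le h_0$ and $q=z+jh\in\mathcal H$ that satisfy $\operatorname{dist}(q,Z_L)>\kappa h$. Here $z\in Z_L$, and $i\ge0$ and $|j|\le8\kappa$ are integers.

**Lemma 2.** These cells cover $\mathcal H$. An accepted contraction of type 0 leaves at most $m-1$ blocks. For $\ell\ge1$, there are $N^{O(2^\ell)}$ cells of type $\ell$, and an accepted contraction of that type leaves at most $(3/4)^\ell m$ blocks.

*Proof of Lemma 2.* Let $r\in\mathcal H$. Suppose that $\operatorname{dist}(r,Z_\ell)\le h_\ell$ for some $\ell\le L$. Take the least such $\ell$ and a nearest point $q\in Z_\ell$. If $\ell\ge1$, then $\operatorname{dist}(q,Z_{\ell-1})>h_{\ell-1}-h_\ell>\kappa h_\ell$. So a cell of type $\ell$ covers $r$.

Otherwise, a nearest point $z\in Z_L$ has $h_L<|r-z|\le d$. Choose an allowed $h$ with $4\kappa h\le|r-z|<8\kappa h$, and round $r$ toward $z$ to a point $q=z+jh$. Then $\operatorname{dist}(q,Z_L)\ge(4\kappa-1)h$, so a cell of type $L+1$ covers $r$.

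The counts follow from $|Z_\ell|\le N^{2^\ell}$, from $\kappa=N^{O(2^L)}$, and from the $O(L\log\kappa)$ choices of $h$ in the last type.

For type 0, some old part has ratio at distance at least $d/2>\kappa h_0$ from $q$. An accepted contraction must therefore change the state, and any change reduces the number of blocks.

For type 1, the interval $[q-\kappa h,q+\kappa h]$ misses the median. At most $m/2$ old blocks can survive unchanged, and every other new block contains at least two old blocks. This leaves at most $3m/4$ blocks.

For type $\ell\ge2$, no new block has its ratio in $Z_{\ell-1}$. Each therefore contains more than $2^{\ell-1}$ old blocks, and $2^{1-\ell}\le(3/4)^\ell$. ∎

### 3.2 Exact Optimization

Every ratio $r(S)>1$ satisfies $2^{-\beta}\le r(S)-1\le2^\beta$ for a computable $\beta=O(NB)$. For each integer $|j|\le\beta$, cover $[1+2^j,1+2^{j+1}]$ by $O(\kappa)$ cells centered in that interval, with $h=2^j/(10\kappa)$. Call these the *initial cells*.

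**Algorithm 1: Candidate subsets for a submodular penalty.**

1. Record a minimizer of $P$.
2. Take the state with $I=\emptyset$ and $N$ singleton blocks. Contract it at every initial cell, and search each accepted result.
3. To search a state:
   - If $m=0$, record $I$.
   - Otherwise, if $d=0$, record one maximizing subset for each linear piece of $\gamma\mapsto\max_S[\gamma w(S)-P(S)]$, where $S$ ranges over compatible subsets.
   - Otherwise, contract at every cell of Section 3.1, and search each accepted result.

**Theorem 1.** Consider any statistic in Table 1 and any submodular penalty. If $R\le N^t$ with $2\le t\le N$, then Algorithm 1 records an optimal subset. Its running time, number of penalty evaluations, and number of recorded subsets are at most $2^{O(\Psi)}B^{O(1)}$.

As in PFSS, the answer is then obtained by scoring the recorded subsets. For fixed $t$, the bound is $N^{O(\log N)}B^{O(1)}$.

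*Proof of Theorem 1.* Fix an optimal $S^*$. If $F(S^*)=0$, the subset from Step 1 is optimal, because $F\ge0$. Otherwise $r(S^*)>1$, and some initial cell $(q_0,h)$ satisfies the hypotheses of Lemma 1.

After that contraction, all part ratios lie within $(q_0-1)/10$ of $q_0$. This remains true in descendant states, since their parts are unions of earlier parts. Every later cell thus satisfies $\kappa h\le d\le(q-1)/2$.

While $S^*$ is compatible, $r(S^*)\in\mathcal H$. Lemmas 1 and 2 therefore give a branch that keeps $S^*$ compatible until $m=0$ or $d=0$. In the first case, $S^*$ is recorded.

In the second case, all parts have a common ratio $r>1$. Compatible subsets then have score $\gamma w(S)-P(S)$ with $\gamma=D(r,1)$, so an optimal one is recorded. This step takes polynomial time. Indeed, if $S$ and $S'$ maximize at $\gamma<\gamma'$, comparison with $S\cap S'$ and $S\cup S'$ gives $(\gamma'-\gamma)w(S\setminus S')\le0$. Hence $S\subseteq S'$, and there are at most $N+1$ pieces. Repeatedly optimizing at the intersection of two known lines finds them with $O(N)$ minimizations (Eisner and Severance 1976).

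It remains to count the states below one initial cell. Let $\ell_1,\ell_2,\dots$ be the positive types used along a path. A block remains before the last of these steps, so Lemma 2 gives

$$\sum_j\ell_j\le\log_{4/3}N+L+1=O(\log N).$$

A step of type $\ell\ge1$, together with the number of type 0 steps just before it, can be specified in $O(2^\ell\log N)$ bits. Also, $2^\ell/\ell=O(t/\log t)$ for $\ell\le L+1$. The whole path can thus be specified in

$$O\Big(\log N+\frac{t\log N}{\log t}\sum_j\ell_j\Big)=O(\Psi)$$

bits, and there are $2^{O(\Psi)}$ states. Each takes time $N^{O(t)}B^{O(1)}$, and $N^t\le 2^{\Psi}$. Bit lengths do not accumulate, because cells are computed from ratios of subsets of the original data. ∎

## 4. CONSTRUCTING MANY TIED SUBSETS

To show that Theorem 1 is tight, we first work with integer variables. We then encode each variable by a chain of data elements.

### 4.1 A Replication Step

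Call a function of integer variables *attractive* if it is a sum of terms in at most two variables and all its mixed second differences are nonpositive. The mixed differences of $f(x,y)$ are $f(x+1,y+1)-f(x+1,y)-f(x,y+1)+f(x,y)$.

**Definition 2.** A *system* consists of variables $u_a\in\{-L_a,\dots,L_a\}$ for $1\le a\le p$, an integer $C>\sum_aL_a$, a function $Y(u)=\sum_aY_a(u_a)$, and an attractive function $Q(u)$. All terms are integer-valued. Define

$$w(u)=C+\sum_au_a,\qquad E(u,\theta)=w(u)\theta^2-2Y(u)\theta+Q(u).$$

The minimum over real $\theta$ is $E(u)=Q(u)-Y(u)^2/w(u)$, attained at $\theta(u)=Y(u)/w(u)$. We call $u$ a *zero* if $E(u)=0$. The system is *good* if $E(u)\ge0$ for all $u$, every zero has $\sum_au_a=0$, and distinct zeros have distinct values of $\theta(u)$.

**Lemma 3.** Let $b,K\ge1$ and $\Lambda\ge\max\{11,K\}$ be integers, and put $c=2b+1$. Suppose that a good system satisfies

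$$c(p+1)\le\Lambda,\qquad L_a+K\le\Lambda\ \text{ for all }a,\qquad C\ge\Lambda^{4b+6}.$$

Let $A$ be a positive even integer with $A\ge\sum_a\max|Y_a|$. Then there is a good system with constant $cC$ and $c(p+1)-1$ variables, having the following properties.

1. Its variables include the old ones and *controls* $z_i,\bar z_i\in\{-K,\dots,K\}$ for $1\le i\le b$. The largest range bound increases by $K$.
2. Its zeros have $\bar z=-z$. They correspond bijectively to pairs $(u,z)$, where $u$ is an old zero and $z$ is arbitrary.
3. The integer $2cC\Lambda^{2b}A$ can serve as its value of $A$.

The new system will imitate $c$ copies of the old one, with $\theta$ shifted by an amount chosen by the controls. Such a shift puts products $u_az_i$ into $Y$, which Definition 2 forbids. We obtain them instead as differences of squares of two shifted copies of $u_a$.

*Proof of Lemma 3.* For each pair $(a,i)$, add variables $v_{ai},\bar v_{ai}$ with range bound $L_a+K$. There are now fewer than $\Lambda$ variables, each at most $\Lambda$ in absolute value. Define the *defects*

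$$e_i=z_i+\bar z_i,\qquad d_{ai}=v_{ai}-u_a-z_i,\qquad \bar d_{ai}=\bar v_{ai}-u_a-\bar z_i .$$

Put $A_i=A\Lambda^{2i-2}$, $H=A\Lambda^{2b}$, and $U=\sum_au_a$. Let $X$ be the sum of all variables other than the $2b$ new controls, and let

$$s=\sum_iA_i(z_i-\bar z_i),\qquad T=\tfrac12\sum_{a,i}A_i(v_{ai}^2-\bar v_{ai}^2),\qquad \Gamma=2\sum_iA_i^2e_i^2-\Big(\sum_iA_ie_i\Big)^2 .$$

The new system is given by $Y'=c(Y+Cs+T)$ and

$$Q'=c\big[Q+s(2Y+T)+C(s^2+\Gamma)\big]+24H^2\sum_{a,i}(d_{ai}^2+\bar d_{ai}^2)-50H^2X\sum_ie_i .$$

*Size bounds.* We have $A_i\le H/\Lambda^2$ and $\sum_iA_i\le2H/\Lambda^2$. Summing the maximum absolute values of the one-variable terms gives $|s|\le4H/\Lambda\le H$ and $|T|\le2\Lambda H$. The same sum for $Y'$ is at most $c(A+CH+2\Lambda H)\le2cCH$, which proves property 3. Since $w'\ge cC-\Lambda^2\ge2cC/3$, the minimizing value $\theta=Y'/w'$ always satisfies $|\theta|\le3H$.

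*Attractiveness.* Interactions between two new controls occur only in

$$s^2+\Gamma=2\sum_iA_i^2(z_i^2+\bar z_i^2)-4\sum_{i\ne j}A_iA_jz_i\bar z_j,$$

and these have the required sign. Interactions between two of the other variables come from $cQ$, or are negative multiples of $u_av_{ai}$ and $u_a\bar v_{ai}$.

For a new control paired with one of the other variables, $cs(2Y+T)$ contributes a mixed difference of at most $4cA_iA$ or $cA_iA_j\Lambda$. Both are at most $H^2$. The squared defects contribute at most $48H^2$, and the last term contributes $-50H^2$. Thus $Q'$ is attractive.

*Nonnegativity.* Expanding both sides gives the identity

$$\begin{aligned}E'(\cdot,\theta)={}&cE(u,\theta-s)+cC\Gamma+24H^2\sum_{a,i}(d_{ai}^2+\bar d_{ai}^2)-50H^2X\sum_ie_i\\&+(w'-cw)\theta^2+c(s-2\theta)(T-sU).\end{aligned}\tag{4}$$

The first term is nonnegative. We show that the remaining terms have positive sum whenever $|\theta|\le3H$ and some defect is nonzero.

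First suppose that $e\ne0$, and let $i$ be the largest index with $e_i\ne0$. Then

$$\sum_{j<i}A_j|e_j|\le\frac{2\Lambda A_i}{\Lambda^2-1}\le\frac{A_i}5 .$$

It follows that $\Gamma\ge(2-36/25)A_i^2e_i^2\ge A^2/2$, so $cC\Gamma\ge\Lambda^6H^2$. The term containing $X$ has absolute value at most $50\Lambda^4H^2$. Since $|w'-cw|\le2\Lambda^2$ and $|T-sU|\le6\Lambda H$, the second line of (4) has absolute value at most $60\Lambda^2H^2$. The sum is positive because $\Lambda\ge11$.

Next suppose that $e=0$, and write $\|d\|=\sum_{a,i}(|d_{ai}|+|\bar d_{ai}|)$. In this case $w'-cw=\sum_{a,i}(d_{ai}+\bar d_{ai})$, and

$$T-sU=\tfrac12\sum_{a,i}A_i\big[(v_{ai}-\bar v_{ai})(d_{ai}+\bar d_{ai})+2u_a(d_{ai}-\bar d_{ai})\big].$$

Thus $|T-sU|\le2H\|d\|/\Lambda$, and the second line of (4) has absolute value at most $(9+14)H^2\|d\|$. The defects are integers, so their squares contribute at least $24H^2\|d\|$. The sum is positive unless $\|d\|=0$.

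*Zeros.* When all defects vanish, $w'=cw$ and $E'(\cdot,\theta)=cE(u,\theta-s)$ for every $\theta$. This completes the proof of nonnegativity and gives property 2. It also shows that the variables sum to zero at every new zero.

At such a zero, the minimizing parameter is $\theta(u)+2\sum_iA_iz_i$. Distinct $z$ give distinct multiples of $2A$ in the second term, while $|\theta(u)|\le A/w(u)<A$. The minimizing parameters are therefore distinct. ∎

### 4.2 Encoding as a Scan Statistic

Let $N$ be sufficiently large and $2\le t\le N^{1/3}$. Choose

$$(b,\Lambda)=\begin{cases}(1,\lfloor N^{1/12}\rfloor),&t<4,\\(\lfloor t/4\rfloor,\lfloor N^{1/3}\rfloor),&t\ge4,\end{cases}\qquad k=\lfloor\log_{2b+1}\Lambda\rfloor,\qquad K=\lfloor\sqrt\Lambda\rfloor .$$

Start with the good system that has no variables, $Y=Q=0$, $C=\Lambda^{4b+6}$, and $A=2$. Apply Lemma 3 a total of $k\ge1$ times. Its hypotheses hold because $(2b+1)^k\le\Lambda$ and $kK\le\Lambda$.

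The final system has $C\le\Lambda^{4b+7}$ and $\sum_aL_a\le\Lambda^2$. It contains $kb$ pairs of controls, and has exactly one zero for each $z\in\{-K,\dots,K\}^{kb}$, always with $\bar z=-z$. Moreover,

$$kb\log K=\Theta(\Psi).\tag{5}$$

Each step multiplies the bounds on the terms by $\Lambda^{O(b)}$, so all terms have $O(\Psi)$ bits. Their tables can be computed in time polynomial in $N$.

We now create data elements, each with a weight and a number $y_i$.

- For each variable $u_a$ and each $-L_a<j\le L_a$, create an element $(a,j)$ of weight 1, with $y_{(a,j)}=Y_a(j)-Y_a(j-1)$.
- Create *anchors* of total weight $C-\sum_aL_a$, with integer values $w_iy_i$ summing to $\sum_aY_a(-L_a)$. Use unit weights if $t<4$, and a single anchor otherwise.
- Pad to $N$ elements, using weight 1 and $y_i=0$.

Before padding there are at most $\Lambda^{11}+\Lambda^2\le N$ elements if $t<4$, and at most $2\Lambda^2+1\le N$ otherwise. Let $W$ be the total weight, which is also the spread. In the first case $W=N$. In the second, $W\le\Lambda^{4b+7}+N\le N^t$.

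Let $S_u$ contain the anchors and all $(a,j)$ with $j\le u_a$. Writing $y(S)$ for the weighted mean of the $y_i$ over $S$, with $y(\emptyset)=0$, we have $w(S_u)=w(u)$ and $y(S_u)=\theta(u)$. Let $\mathcal Z$ be the family of sets $S_u$ for which $u$ is a zero. Its members all have the same cardinality.

Every attractive function of $u$ agrees on the sets $S_u$ with a cut penalty (Ishikawa 2003; Schlesinger and Flach 2006). To see this, expand its terms by successive differences in the membership indicators $\xi_i$. The coefficients of the products are mixed differences, hence nonpositive. Then use $-2\xi_i\xi_j=|\xi_i-\xi_j|-\xi_i-\xi_j$.

**Lemma 4.** Consider the Gaussian or Poisson statistic, or the exponential statistic if $t<4$. For rational $0<\tau\le1$, one can construct data with weights proportional to those above, a cut penalty, and a rational $\alpha>0$ such that

$$\big|F_{\rm pen}(S)/\alpha+G(S)\big|\le\tau\qquad\text{for all }S.\tag{6}$$

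Here $G=0$ on $\mathcal Z$, and $G\ge1/W$ elsewhere. For the Gaussian statistic, the left side of (6) is zero. If $\tau$ has $O(\Psi)$ bits, so do all constructed numbers, and the construction takes time polynomial in $N$.

*Proof of Lemma 4.* Represent $Q$ by a cut penalty. Add a large charge for each omitted anchor, each included padding element, and each included $(a,j+1)$ whose predecessor $(a,j)$ is omitted. The result $P_0$ is again a cut penalty, and the charges vanish exactly on the sets $S_u$.

Define $G(S)=P_0(S)-w(S)y(S)^2$. A charge with $O(\Psi)$ bits ensures $G\ge1$ on every set that is not of the form $S_u$. Also, $G(S_u)=E(u)$ is a nonnegative integer multiple of $1/w(u)$, and $w(u)\le W$. Thus $G$ has the stated properties.

Let $\hat y=\max\{1,\max_i|y_i|\}$ and $\eta=1/\lceil8W\hat y^3/\tau\rceil$, and set $r_i=2+\eta y_i$. The function $f(r)=D(r,1)$ has $f''(2)=2^{-\nu}$, and $|f'''|\le2$ on $[1,\infty)$. With $\alpha=2^{-\nu-1}\eta^2$, Taylor's theorem gives

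$$F(S)=\sum_{i\in S}w_i\big[f(2)+f'(2)\eta y_i\big]+\alpha\,w(S)y(S)^2+\rho(S),$$

where $|\rho(S)|\le W\eta^3\hat y^3/3\le\alpha\tau/3$. Let $P$ be $\alpha P_0$ plus an additive rational approximation to the first sum, with total error at most $\alpha\tau/2$. This proves (6). In the Gaussian case, $f$ is a rational quadratic and neither error is present.

For Gaussian data, take $\mu_i=\sigma_i^2=w_i$ and $x_i=w_ir_i$. For exponential data, take $\mu_i=1$ and $x_i=r_i$. For Poisson data, take $\mu_i=w_i/\eta$ and the integer counts $x_i=2w_i/\eta+w_iy_i$, and divide $P$ and $\alpha$ by $\eta$. ∎

## 5. LOWER BOUNDS

**Theorem 2.** There is a constant $c_0>0$ such that the following hold for all sufficiently large $N$ and all integers $2\le t\le N^{1/3}$. All instances have $N$ elements, spread at most $N^t$, and $B=O(\Psi)$.

(a) For the Gaussian and Poisson statistics, suppose that a submodular penalty is accessed through its values. Any randomized algorithm that finds an optimal subset with probability at least $2/3$ needs at least $2^{c_0\Psi}$ penalty evaluations in the worst case. If it may output a list, the bound applies to the number of evaluations plus the length of the list.

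(b) For the same statistics, 3-colorability of any graph with at most $c_0\Psi$ vertices reduces, in time polynomial in $N$, to finding an optimal subset under a cut penalty.

(c) Some Gaussian instance with a cut penalty has at least $2^{c_0\Psi}$ optimal subsets with pairwise distinct maximum likelihood risks.

For $t=2$, the instances have equal weights, and (a) and (b) also hold for the exponential statistic.

*Proof of Theorem 2.* By (5), $|\mathcal Z|=2^{\Omega(\Psi)}$.

(a) Let $\epsilon=1/(WN^2)$ and apply Lemma 4 with $\tau=\epsilon/4$. Let $n_0$ be the common cardinality of the members of $\mathcal Z$. For $Z\in\mathcal Z$, define

$$P_Z(S)=P(S)+\alpha\epsilon\big[\,|S|(N-|S|)-n_0(N-n_0)-\mathbf 1\{S=Z\}\big].$$

Every mixed difference of $|S|(N-|S|)$ in the membership indicators equals $-2$. The last term changes any mixed difference by at most 1, so $P_Z$ is submodular.

Under $P_Z$, the set $Z$ scores at least $3\alpha\epsilon/4$, and the other members of $\mathcal Z$ score at most $\alpha\epsilon/4$. All remaining sets also score at most $\alpha\epsilon/4$, because $G\ge1/W\ge\epsilon n_0(N-n_0)$. Hence $Z$ is the unique optimum.

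Draw $Z$ uniformly from $\mathcal Z$, and fix the algorithm's random choices. Until it queries $Z$, the answers it receives do not depend on $Z$. With $j$ queries and a list of length $j'$, it therefore succeeds with probability at most $(j+j')/|\mathcal Z|$. Averaging over its random choices proves (a).

(b) Each of the $kb$ controls $z_i$ can encode the colors of $\lfloor\log_3(2K+1)\rfloor$ vertices, through a surjection from its range onto their colorings. By (5), this accommodates $n\le c_0\Psi$ vertices.

The number $\phi(z)$ of monochromatic edges is a sum of terms in at most two controls, with mixed differences at most $2n^2$. Therefore

$$\phi(z)-2n^2\sum_{i<j}z_i(z_j+\bar z_j)$$

is attractive, and it equals $\phi(z)$ at every zero. Represent it by a cut penalty $\Phi$. Summing absolute coefficients gives a bound $M\ge1$ on $|\Phi|$ that is polynomial in $N$.

Put $\epsilon=1/(4WM)$, apply Lemma 4 with $\tau=\epsilon/4$, and add $\alpha\epsilon\Phi$ to the penalty. Members of $\mathcal Z$ that encode proper colorings score at least $-\alpha\epsilon/4$. Its other members score at most $-3\alpha\epsilon/4$. So do all sets outside $\mathcal Z$, where $G+\epsilon\Phi\ge3/(4W)\ge3\epsilon$. Thus an optimal subset encodes a proper coloring if and only if the graph is 3-colorable.

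(c) In the Gaussian instance of Lemma 4, the optimal subsets are exactly the members of $\mathcal Z$. Their risks $r(S_u)=2+\eta\theta(u)$ are distinct because the system is good. ∎

The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. It implies that 3-colorability of $n$-vertex graphs cannot be decided in time $2^{o(n)}$ (Impagliazzo, Paturi, and Zane 2001).

**Corollary 1.** Consider exact optimization with an explicitly given cut penalty.

(a) Under ETH, no algorithm runs in time $N^{o(\log N)}B^{O(1)}$ for any of the three statistics, even with equal weights.

(b) Let $2\le t(N)\le N^{1/3}$ be integer-valued and computable in time polynomial in $N$, with $t(N+1)=O(t(N))$. Under ETH, no algorithm runs in time $2^{o(\Psi)}B^{O(1)}$ on Gaussian or Poisson instances of spread at most $N^{t(N)}$.

(c) With unrestricted weights, the Gaussian and Poisson problems are NP-hard.

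*Proof of Corollary 1.* For (a) and (b), given a graph with $n$ vertices, choose the least sufficiently large $N$ with $c_0\Psi\ge n$, using $t=2$ for (a). Then $\Psi=O(n)$ and $N=2^{O(\sqrt n)}$. By Theorem 2(b), the supposed algorithm would decide 3-colorability in time $2^{o(n)}$. For (c), take $t=\lfloor N^{1/3}\rfloor$, so that $N$ is polynomial in $n$. ∎

Small observed counts do not remove the barrier. For $t=2$, we may instead use Poisson data with $x_i=1$ and $\mu_i=1/2+\eta y_i$. Then $F(S)=|S|f(1/2+\eta y(S))$ with $f(a)=a-1-\log a$. The Taylor argument of Lemma 4 applies with $\alpha=2\eta^2$, after reducing $\eta$ by a constant factor. The $t=2$ bounds of Theorem 2(a) and (b) therefore hold with one case at every location and nearly equal expected counts.

Table 2 summarizes the results.

*Table 2. Worst-case cost of exact scanning. Upper bounds omit polynomial factors in $B$. The last two rows concern the Gaussian and Poisson statistics.*

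| Weights | Element-specific penalty (PFSS) | Submodular penalty (evaluations) | Cut penalty (time) |
|---|---|---|---|
| Equal | $O(N)$ subsets | $N^{\Theta(\log N)}$ | Same exponent, under ETH |
| $R\le N^t$, with $t$ as in Corollary 1(b) | $O(N)$ subsets | $N^{\Theta(t\log N/\log t)}$ | Same exponent, under ETH |
| Unrestricted | $O(N)$ subsets | $2^{N^{\Omega(1)}}$ | NP-hard |

## 6. RELATED WORK

Scan statistics that penalize the shape of a region have commonly been optimized heuristically, for example by Duczmal et al. (2007). Sharpnack, Krishnamurthy, and Singh (2013) impose a hard bound on cut size. They observe that their problem belongs to a class containing NP-hard problems, and they study a convex relaxation. Our problem has no such constraint and is tractable at every fixed risk. Lempitsky, Blake, and Rother (2012) optimize cuts jointly with model parameters by branch and bound.

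The closest algorithmic work concerns parametric optimization. Monotone parametric cuts are nested (Gallo, Grigoriadis, and Tarjan 1989), but the functions $\lambda_i(q)$ are not monotone. General parametric cuts can have exponentially many breakpoints (Carstensen 1983), and exponentially many optimal cuts also occur with two monotone parameters (Allman, Lo, and McCormick 2022). Such counts limit algorithms that trace the whole solution path. Theorem 1 does not trace that path, and Theorem 2 applies to arbitrary algorithms.

Parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints in the worst case. Nikolova et al. (2006) used the upper bound for exact nonlinear path optimization, and Kelner and Nikolova (2007) gave a smoothed analysis of low-rank quasi-concave minimization.

Several of our techniques have antecedents. Multiplying the number of solutions by a large factor while increasing size by a constant factor is the pattern of Carstensen's shortest-path lower bound, as refined by Mulmuley and Shah (2001). Geometrically scaled coefficients underlie the hardness of optimization with one concave direction (Pardalos and Vavasis 1991; Matsui 1996). Our blocks are an approximate version of the lattice description of minimum cuts by Picard and Queyranne (1980). Hiding one altered value in a strictly submodular function is a standard oracle argument. To our knowledge, the contraction property, the replication step, and the resulting matching bounds are new.

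## 7. CONCLUSIONS

For the three statistics considered here, the exactness of PFSS extends to all submodular penalties, but its polynomial cost does not. With equal weights, the worst-case number of penalty evaluations is $N^{\Theta(\log N)}$, up to polynomial factors in the bit length. Under ETH, pairwise cut penalties already require an exponent of this order. For Gaussian and Poisson data, increasing the spread of the weights raises the cost from quasi-polynomial to NP-hard.

These lower bounds concern exact optimization, and they use finely tuned data on dense weighted graphs. By (1), optimizing on a grid of risks with spacing $h$ loses at most $w(V)h^2/2$ in score, so useful approximations remain available. Our results do not settle the cost for planar adjacency graphs, or for the binomial and negative binomial statistics.
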